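# The Optimal Rate of Arbitrarily Accurate Aggregation for Byzantine SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed Stochastic Gradient Descent (SGD), a parameter server relies on $n$ workers to estimate a gradient. Maurer (OPODIS 2021) showed that the error of this estimate can tend to 0 as $n$ grows, even if a fixed fraction $f\in(0,\frac12)$ of the workers is Byzantine. He asked how fast it can do so.

We answer this question when each worker evaluates a fixed number $M$ of gradients, the server evaluates none, and the server sends its requests in $k$ rounds. The Byzantine workers are chosen before the step, and see everything except the server's future random choices. For large datasets whose gradients have mean square norm at most 1, and for every fixed $k\ge1$, the optimal worst-case mean squared error is

$$(1+o(1))\,\frac{\ln^{(k)}n}{Mn\,\ln\frac{1}{4f(1-f)}},$$

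where $\ln^{(k)}$ is the $k$ times iterated logarithm. We give a scheme with this error and prove that no scheme does better. The best earlier bound we know of has order $(\ln n)/n$ and requires a small $f$. Two rounds already improve its order, and the failure-free order $1/n$ takes $\ln^*n$ rounds, up to an additive constant.

**Keywords and phrases** Byzantine failures, distributed SGD, minimax estimation, round complexity

## 1 Introduction

A step of distributed SGD is an estimation problem. The server needs the average gradient of a large dataset, and each worker has time for only $M$ elements of it. If all $n$ workers are correct, averaging their answers gives a mean squared error of $\sigma^2/(Mn)$, where $\sigma^2$ is the variance of the gradients. A single *Byzantine* worker, whose answers are arbitrary, can make this average useless.

Several defenses have been studied. In [2] and [17], the average is replaced by a robust statistic. With a fixed fraction of Byzantine workers and a fixed $M$, the error of such a statistic does not vanish in general. In [1] and [11], the server accumulates information over many steps. In [4] and [10], redundant computations give the exact gradient, but each element must be processed by more workers than there are Byzantine ones. In [13], redundancy is combined with a robust statistic, and the error is reduced by raising the load of each worker. In [8], the server checks answers at random in order to identify Byzantine workers over time. Like [14], we consider what can be guaranteed within a single step, at a fixed load.

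### The speed of arbitrarily accurate aggregation

Let $G$ be the true gradient and $A_n$ the server's estimate. A scheme has the *Arbitrary Aggregation Accuracy* (AAA) property if $\mathbb E\|A_n-G\|\to0$ as $n\to\infty$. The main theorem of [14] states that the Compass scheme has this property for every Byzantine fraction $f<\frac12$. Compass forms about $\sqrt n$ random groups, gives one batch to each group, and averages the majority answers. Its mean squared error is therefore about $\sigma^2/(M\sqrt n)$ even without failures. The best possible speed is left open in [14].

The best earlier rate we know of comes from Detox [15], which uses random groups of logarithmic size (see also [12] for general tasks). If $f$ is below a universal constant, its squared error is $O(\sigma^2\ln n/(Mn))$ with any fixed confidence. This leaves two questions. Can the logarithm be removed? What is the exact cost of a given fraction $f$?

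### Our contribution

The answers depend on the number $k$ of rounds in which the server sends its requests. Compass and Detox use one round. Fix $M$ and $f\in(0,\frac12)$, and let

$$\kappa=\ln\frac1{4f(1-f)},\qquad \ell=\ln^{(k)}n.$$

Let $\Gamma^2$ be the mean square norm of the gradients. The following results hold in the model of Section 2, as soon as $\ell$ exceeds a constant depending only on $f$ and $M$.

- **A scheme (Theorem 5).** We propose Sextant, a $k$-round scheme in which each worker processes at most one batch and sends at most one vector. For every dataset, in every dimension,
$$\sqrt{\mathbb E\|A_n-G\|^2}\le\sigma\sqrt{\frac{\ell+O(\ln\ell)}{\kappa Mn}}+\frac{3(2+\Gamma^2)}{\ell\sqrt n}.$$
- **A matching lower bound (Theorem 8).** Every $k$-round scheme has mean squared error at least $(\ell-13\ln\ell)/(\kappa Mn)$ on some dataset with $\Gamma\le1$, of any prescribed size $m\ge Mn\ell$. The same order is forced for the AAA criterion: $\mathbb E\|A_n-G\|=\Omega(\sqrt{\ell/n})$.

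For $k=1$, this settles the question of [14] in its original setting, including the leading constant. For $k\ge2$, Sextant improves the order of the Detox bound, and does so for every $f<\frac12$. It also follows that the failure-free order takes $\ln^*n\pm O(1)$ rounds (Corollary 10).

### Remarks and clarifications

- The results are asymptotic. We do not optimize the threshold on $\ell$, and for $k\ge2$ it requires far more workers than any real system has.
- Sextant must know $f$, which Compass does not need. It does not need $\sigma$ or $\Gamma$.
- The lower bound needs a large dataset. If the dataset is fixed and $n\to\infty$, the workers can eventually recompute all of it many times.
- Several ingredients are known. Random groups with a vote come from [15, 14]. Clipping is used in [11, 14]. Checking suspicious answers more often is suggested in [8]. Our correction step combines unequal-probability sampling [9] with a telescoping estimator, as in [16].
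- A tradeoff between rounds and iterated logarithms is known for computing OR with noisy queries [7]. Making two distributions look alike through corruption is a standard lower bound technique [5]. Estimation with unequal corruption rates is studied in [3]. Our proofs do not use the results of these three papers.

The main new ingredients are a clipping radius and a checking probability derived from the margin of each vote, and an attack that conceals the bias of the dataset in tied votes, round after round.

Section 2 gives the model. Section 3 presents Sextant, and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Setting

The loss function is an average of $m$ terms, one per element of the dataset. We consider one step of gradient descent, and write $g_j\in\mathbb R^d$ for the gradient of the $j$-th term at the current parameters. Any list of vectors can arise in this way, so we identify the dataset with $(g_1,\dots,g_m)$. With the Euclidean norm, let

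$$G=\frac1m\sum_jg_j,\qquad\sigma^2=\frac1m\sum_j\|g_j-G\|^2,\qquad\Gamma^2=\frac1m\sum_j\|g_j\|^2.$$

A *batch* is a list of $M$ independent uniform indices in $\{1,\dots,m\}$. Its gradient $V$ is the mean of the corresponding $g_j$. Thus $\mathbb EV=G$, $\mathbb E\|V-G\|^2=\sigma^2/M$ and $\mathbb E\|V\|^2\le\Gamma^2$.

### 2.2 Schemes with $k$ rounds

A *request* is a pair (worker, index $j$), to which a correct worker answers $g_j$. In each of $k$ rounds, the server sends a set of requests, chosen from its random coins and the earlier answers. Each worker receives at most $M$ requests *in total*. The server then outputs $A_n$. It learns about the gradients only through the answers.

This definition allows overlapping batches, unequal replication and the reuse of workers. It also covers workers that send a function of their gradients, since the server can compute that function itself. The lower bound holds in this generality. Sextant only needs the gradient of one batch from each worker.

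### 2.3 Failure model

At most $fn$ workers are Byzantine, where $f\in(0,\frac12)$ is fixed. As in the analysis of Compass, this set is chosen before the server draws its coins for the step. It may depend on the scheme and on the dataset, and may change between steps.

Byzantine workers collude and answer arbitrarily. They know the dataset, all requests and answers up to and including the current round, and every coin drawn so far. They cannot predict later coins, which is no restriction when $k=1$. A missing or malformed answer is replaced by 0.

### 2.4 Notation

We write

$$\rho=4f(1-f)=e^{-\kappa},\qquad z=\frac{1-f}{f}>1.$$

For $1\le t\le k+1$, let $\ell_t=\ln^{(k+1-t)}n$. Hence $\ell_1=\ell$, $\ell_{t+1}=e^{\ell_t}$, $\ell_k=\ln n$ and $\ell_{k+1}=n$. We denote by $\ln^*n$ the number of logarithms needed to bring $n$ to at most 1.

"For large $\ell$" means that $\ell$ exceeds a constant depending only on $f$ (and on $M$ in Section 5). This constant never depends on $k$. For large $\ell$ we have $\ell_{t+1}\ge2\ell_t$, so for every $\beta\ge1$,

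$$\sum_{s\le t}\ell_s^{\beta}\le2\ell_t^{\beta},\qquad\sum_{s\ge1}\ell_s^{-\beta}\le2\ell^{-\beta}.\tag{1}$$

## 3 Our aggregation scheme

We define the parameters and the vote in 3.1, state the scheme in 3.2, and explain it in 3.3.

### 3.1 Definitions

Let $\gamma=1+2(\ln z)/\kappa$, $a=4\gamma+12$ and $K=\ell\sqrt n$. Round $t$ uses $N_t$ groups of $r_t$ workers, where

$$r_t=\left\lceil\frac{\ell_t+a\ln\ell_t}{\kappa}\right\rceil,\qquad N_1=\left\lfloor\frac{(1-2/\ell)\,n}{r_1}\right\rfloor,\qquad N_t=\left\lfloor\frac{n}{r_t\,\ell_{t-1}}\right\rfloor\quad(2\le t\le k).$$

By (1), $\sum_tN_tr_t\le n$.

For $\tau>0$, let $Clip(V,\tau)$ be the projection of $V$ on the ball of center 0 and radius $\tau$.

The function $Vote$ takes the $r$ answers of a group and applies $Clip(\cdot,K)$ to each of them. Let $Y$ be a most frequent vector among the results (ties are broken by any fixed rule), and let $v$ be its multiplicity. With $\tau=z^{v-r/2}$, the function returns an *estimate* $C$ and a *score* $S$:

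$$C=Clip(Y,\tau),\qquad S=\frac{1+\|C\|^2}{\tau}.$$

### 3.2 Description of the aggregation scheme

A *task* consists of a batch $Z$, a weight $W>0$ and a previous estimate $D$. Sextant proceeds as follows.

1. The server permutes the workers uniformly at random. It cuts the permuted list into disjoint groups: $N_t$ groups of size $r_t$ for each $t\in\{1,\dots,k\}$.
2. It creates $N_1$ tasks, with independent batches $Z_{1,i}$, weights $W_{1,i}=1/N_1$, and $D_{1,i}=0$.
3. For $t=1,\dots,k$:
   - **(a)** Each worker in the $i$-th group of round $t$ is asked for the gradient of $Z_{t,i}$. The server applies $Vote$ to the answers of this group and obtains $(C_{t,i},S_{t,i})$.
   - **(b)** If $t<k$, let $T_t=\sum_jW_{t,j}S_{t,j}$. Independently for each $i\le N_{t+1}$, the server draws a *parent* $j$ with probability $W_{t,j}S_{t,j}/T_t$, and sets
$$Z_{t+1,i}=Z_{t,j},\qquad D_{t+1,i}=C_{t,j},\qquad W_{t+1,i}=\frac{T_t}{N_{t+1}S_{t,j}}.$$
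4. The server outputs
$$A_n=\sum_{t=1}^k\sum_{i=1}^{N_t}W_{t,i}\,(C_{t,i}-D_{t,i}).$$

### 3.3 Detailed explanation

**General idea.** A group of size $r$ has a Byzantine majority with probability about $e^{-\kappa r/2}$. Making every vote correct would therefore take groups of size about $2(\ln n)/\kappa$. In one round, Sextant uses groups of half this size, so roughly $\sqrt n$ votes can be wrong.

This is affordable because most votes that can be falsified are nearly tied. The radius $\tau$ is close to 1 for such votes, so they have little influence. A correct vote typically has a large margin, and its radius is then very large.

With more rounds, the first groups can be much smaller. The server no longer makes their total error negligible. It estimates this error from a sample, using larger groups, and subtracts it.

**Step-by-step description.** Steps 1 and 2 devote almost all workers to the first round, so the leading term of the error is $\sigma^2/(MN_1)$. In Step 3(a), the score is high when the margin is small or the estimate is large. Step 3(b) favors such tasks, and the new weights compensate for this preference. Since parents are drawn after the answers arrive, Byzantine workers cannot know which answers will be checked. In Step 4, each round corrects the previous one. The last round has groups of size about $(\ln n)/\kappa$ and needs no correction.

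## 4 Analysis

We first study a single vote, then the weights, and finally the output (Theorem 5). Fix the dataset, the Byzantine workers and their strategy. By conditioning on their private coins, we may assume that this strategy is deterministic.

For a task with batch gradient $V$, given to a group of $r$ workers of which $b$ are Byzantine, define

$$X=Clip(V,K),\qquad h=2+\|X\|^2,\qquad\xi=z^{b-r/2}.$$

These three quantities do not depend on the answers of the group.

**Lemma 1.** *Whatever the Byzantine workers answer, the output of $Vote$ satisfies:*

1. $z^{-r/2}\le S\le2z^{r/2}$;
2. $S\le\xi h$;
3. $\|X-C\|^2\le S\xi h$;
4. $\|X-C\|\le\xi h$ *and* $\|X-C\|^2\le2K\xi h$.

**Proof.** Since $\|C\|\le\tau$, we have $1/\tau\le S\le1/\tau+\tau$. As $1\le v\le r$, this gives Item 1.

After clipping, the $r-b$ correct answers all equal $X$. Hence $v\ge r-b$, that is, $1/\tau\le\xi$. We prove Items 2 and 3 in two cases.

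Suppose $Y\ne X$. Then $v\le b$, so $\tau\le\xi$ and $S\le2\xi\le\xi h$. By the Cauchy–Schwarz inequality,

$$\|X-C\|^2\le(1+\|X\|^2)(1+\|C\|^2)\le hS\tau\le S\xi h.$$

Suppose $Y=X$. Then $\|C\|\le\|X\|$, so $S\le\xi h$. If $\|X\|\le\tau$, then $C=X$ and Item 3 is trivial. Otherwise $\|C\|=\tau$, so $S\ge\tau\ge1/\xi$, and $\|X-C\|^2\le\|X\|^2\le S\xi h$.

Items 2 and 3 give $\|X-C\|\le\xi h$. Multiplying by $\|X-C\|\le2K$ completes Item 4. ◀

**Lemma 2.** *For $i\ne j$, we have $\mathbb E\xi_{t,i}\le\rho^{r_t/2}$ and $\mathbb E[\xi_{t,i}\xi_{t,j}]\le\rho^{r_t}$.*

**Proof.** Consider $s$ fixed positions of the random permutation, and let $b$ of them hold Byzantine workers. Any $u$ given positions are all Byzantine with probability at most $f^u$. Expanding $z^b=(1+(z-1))^b$ gives

$$\mathbb Ez^b\le\sum_{u=0}^s\binom su(z-1)^uf^u=(2(1-f))^s.$$

Since $2(1-f)z^{-1/2}=\rho^{1/2}$, we get $\mathbb Ez^{b-s/2}\le\rho^{s/2}$. Apply this to one group and to the union of two groups. ◀

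**Lemma 3.** *For large $\ell$, the following hold in every execution, for all $t\le k$:*

1. $\rho^{r_t}\le\ell_t^{-a}/\ell_{t+1}$ *and* $2z^{r_t}\le\ell_{t+1}^{\gamma}$;
2. $n/N_1\le(\ell+(a+1)\ln\ell)/\kappa$, *and* $n/N_{t+1}\le\ell_{t+1}\ell_t^2$ *if* $t<k$;
3. $W_{t,i}\le\ell_t^{2\gamma+2}/n$ *for all $i$.*

The proof is a direct calculation, given in the appendix.

Let $\mathcal F_0$ be the information contained in the permutation, and let $\mathcal F_t$ also contain everything up to the answers of round $t$. All the $\xi_{t,i}$ are determined by $\mathcal F_0$. Given $\mathcal F_t$, the tasks of round $t+1$ are independent and identically distributed (i.i.d.). Moreover, for any $\mathcal F_t$-measurable values $\varphi_1,\dots,\varphi_{N_t}$, Step 3(b) gives

$$\mathbb E\big[W_{t+1,i}\,\varphi_{\mathrm{parent}(i)}\mid\mathcal F_t\big]=\frac1{N_{t+1}}\sum_jW_{t,j}\,\varphi_j.\tag{2}$$

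Write $H=2+\Gamma^2$ and $U_{t,i}=W_{t,i}h_{t,i}$.

**Lemma 4.** *For large $\ell$ and all $t\le k$,*

$$\mathbb E\sum_iU_{t,i}\xi_{t,i}\le H\rho^{r_t/2},\qquad\mathbb E\sum_{i\ne j}U_{t,i}\xi_{t,i}U_{t,j}\xi_{t,j}\le\frac{H^2\ell_t^{1-a}}{\ell_{t+1}}.$$

**Proof.** Let $\Phi_0=\mathbb Eh_{1,1}\le H$, and $\Phi_t=\sum_iU_{t,i}$ for $t\ge1$. Given $\mathcal F_{t-1}$, the $U_{t,i}$ are i.i.d. with mean $\Phi_{t-1}/N_t$. This follows from Step 2 for $t=1$, and from (2) for $t\ge2$. In particular $\mathbb E[\Phi_t\mid\mathcal F_0]=\Phi_0$ and $\mathbb E[U_{t,i}\mid\mathcal F_0]\le H/N_t$. The first claim now follows from Lemma 2.

Since $h_{t,i}\le2+K^2\le\ell^3n$, Lemma 3 gives $U_{t,i}\le\ell_t^{2\gamma+5}$. Therefore

$$\mathbb E[\Phi_t^2\mid\mathcal F_{t-1}]\le\Phi_{t-1}^2+\ell_t^{2\gamma+5}\,\Phi_{t-1}.$$

Summing over the rounds and using (1), we get, for $t\ge2$ and large $\ell$,

$$\mathbb E[\Phi_{t-1}^2\mid\mathcal F_0]\le H^2+2H\ell_{t-1}^{2\gamma+5}\le H^2\ell_t.$$

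The bound $H^2\ell_t$ also holds for $t=1$. Hence $\mathbb E[U_{t,i}U_{t,j}\mid\mathcal F_0]\le H^2\ell_t/N_t^2$ for $i\ne j$. By Lemma 2, the second sum has expectation at most $H^2\ell_t\rho^{r_t}$. Item 1 of Lemma 3 concludes. ◀

**Theorem 5.** *For every $f\in(0,\frac12)$ there are constants $c$ and $L$, depending only on $f$, with the following property. Let $k\ge1$ and $\ell=\ln^{(k)}n\ge L$. For every $M$, every dataset and every behavior of the Byzantine workers allowed in Section 2.3, Sextant satisfies*

$$\sqrt{\mathbb E\|A_n-G\|^2}\le\sigma\sqrt{\frac{\ell+c\ln\ell}{\kappa Mn}}+\frac{3(2+\Gamma^2)}{\ell\sqrt n}.$$

*In particular, Sextant has the AAA property for every fixed $k$.*

**Proof.** Define

$$R_t=\sum_iW_{t,i}(X_{t,i}-C_{t,i}),\qquad\widehat R_{t-1}=\sum_iW_{t,i}(X_{t,i}-D_{t,i}).$$

Round $t$ contributes $\widehat R_{t-1}-R_t$ to the output. Therefore

$$A_n-G=(\widehat R_0-G)+\sum_{t=1}^{k-1}(\widehat R_t-R_t)-R_k.\tag{3}$$

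We bound the three parts separately.

*The first round.* The vector $\widehat R_0$ is the mean of $N_1$ independent copies of $X=Clip(V,K)$. Clipping is 1-Lipschitz, so $X$ has variance at most $\sigma^2/M$. Also $\|X-V\|\le\|V\|^2/K$, so $\|\mathbb EX-G\|\le H/K$. Hence

$$\sqrt{\mathbb E\|\widehat R_0-G\|^2}\le\frac{\sigma}{\sqrt{MN_1}}+\frac H{\ell\sqrt n}.\tag{4}$$

*The corrections.* Let $1\le t<k$, and omit the index $t$ on tasks. Given $\mathcal F_t$, the vector $\widehat R_t$ is a sum of $N_{t+1}$ i.i.d. terms, and its mean is $R_t$ by (2). Bounding the variance of each term by its second moment, and then using Item 3 of Lemma 1, we obtain

$$\mathbb E\big[\|\widehat R_t-R_t\|^2\mid\mathcal F_t\big]\le\frac{T_t}{N_{t+1}}\sum_jW_j\frac{\|X_j-C_j\|^2}{S_j}\le\frac1{N_{t+1}}\sum_{i,j}W_iS_i\,U_j\xi_j.$$

For $i\ne j$, use $W_iS_i\le U_i\xi_i$. By Lemma 4, these terms have total expectation at most $H^2\ell_t^{1-a}/\ell_{t+1}$.

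For $i=j$, Lemmas 1 and 3 give $W_iS_i\le\ell_t^{2\gamma+2}\ell_{t+1}^\gamma/n$. By Lemma 4, these terms have total expectation at most $H\ell_t^{2\gamma+2}\ell_{t+1}^\gamma/n$. Since $t<k$, we have $\ell_t\le\ell_{t+1}\le\ln n$. For large $\ell$, this expectation is thus also at most $H^2\ell_t^{1-a}/\ell_{t+1}$.

With Item 2 of Lemma 3, we conclude that

$$\mathbb E\|\widehat R_t-R_t\|^2\le\frac{2H^2\ell_t^{3-a}}{n}\le\frac{H^2}{n\ell_t^2}.\tag{5}$$

*The last round.* Omit the index $k$ on tasks. By Item 4 of Lemma 1,

$$\|R_k\|^2\le\sum_{i\ne j}U_i\xi_iU_j\xi_j+2K\sum_iW_iU_i\xi_i.$$

Apply Lemmas 3 and 4, recalling that $\ell_{k+1}=n$ and $a/2=2\gamma+6$:

$$\mathbb E\|R_k\|^2\le\frac{H^2\ell_k^{1-a}}n+2\ell\sqrt n\cdot\frac{\ell_k^{2\gamma+2}}n\cdot\frac{H\ell_k^{-a/2}}{\sqrt n}\le\frac{H^2\ell_k^{1-a}+2H\ell_k^{-3}}{n}\le\frac{H^2}{n\ell_k^2}.\tag{6}$$

Finally, apply Minkowski's inequality to (3). By (1), the terms (5) and (6) contribute at most $2H/(\ell\sqrt n)$ together. Adding (4) and using Item 2 of Lemma 3 gives the theorem with $c=a+1$. ◀

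## 5 Lower bound

We now show that no scheme improves the leading term of Theorem 5. We describe random datasets in 5.1 and an attack in 5.2, and derive the bounds in 5.3. Throughout, $d=1$; larger dimensions follow by adding zero coordinates.

The idea is as follows. The nonzero gradients are random signs with a small bias $\theta$. A tied vote reveals nothing about a sign, and the Byzantine workers can sometimes cause one. They do so slightly more often for the more frequent sign, in such a way that the signs left untied are exactly balanced. The bias is then concentrated on the tied elements, and the attack is repeated on those in the next round.

### 5.1 Parameters and datasets

Let

$$p=\ell^{-4},\qquad f_1=(1-2/\ell)f,\qquad\eta=\frac f{M\ell},\qquad\omega_0=\frac{\ell^4}{\sqrt n}.$$

Let $u_1$ be the largest even integer at most $(\ell-12\ln\ell)/\kappa$, and let $u_t=\lfloor\ell_t/\ell\rfloor$ for $2\le t\le k$. Define

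$$q_1=\frac13\binom{u_1}{u_1/2}\big(f_1(1-f_1)\big)^{u_1/2},\qquad q_t=\frac13\eta^{u_t}\quad(t\ge2).$$

Let $Q_0=1$ and $Q_t=q_1\cdots q_t$. For $|\theta|\le\omega_0$, put $\theta_t=\theta/Q_t$.

**Lemma 6.** *For large $\ell$, we have $Q_t^{-2}\le\ell_{t+1}/\ell_t^9$ for $1\le t\le k$, and $\theta_t^2\le1/\ell\le1/4$ for $0\le t\le k$.*

The proof is in the appendix.

Given $\theta$, draw $x_1,\dots,x_m$ independently, with

$$\Pr(x_j=0)=1-p,\qquad\Pr(x_j=\pm1)=p\,\frac{1\pm\theta}2.$$

The dataset is $g_j=\lambda x_j$, where $\lambda=\sqrt{(1-1/\ell)/p}$. Each $g_j$ has mean $\mu=\lambda p\theta$ and second moment at most 1. We call $j$ *active* if $x_j\ne0$.

### 5.2 The attack

Before the step, each worker is *marked* with probability $f_1$. It also receives $M$ flags, each raised with probability $\eta$. All these choices are independent. A worker is Byzantine if it is marked or has a raised flag. The $s$-th request received by a worker is *flagged* if its $s$-th flag is raised. For now, we ignore the possibility that more than $fn$ workers are Byzantine.

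Initially, the active indices are *hidden*. Requests for an index that is not hidden are always answered correctly. In round $t$, each hidden index $j$ is treated as follows.

1. The index is *exposed* if more than $u_t$ workers are asked for it in this round. When $t=1$, it is also exposed if a worker asked for it is asked for another active index. An exposed index is answered correctly and stops being hidden.
2. Otherwise, complete the list of this round's requests for $j$ to length $u_t$, using fictitious workers with fresh marks and flags. The index is *vulnerable* if $t=1$ and exactly half of the listed workers are marked, or if $t\ge2$ and all listed requests are flagged. This has probability $3q_t$.
3. A vulnerable index *stays hidden* with probability
$$\frac{1+x_j\theta_t}{3(1+x_j\theta_{t-1})},$$
which is at most 1 by Lemma 6. In that case, if $t=1$, the marked workers of the list answer $-g_j$ and the others answer $g_j$. If $t\ge2$, all workers of the list answer 0.
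4. An index that is not exposed and does not stay hidden is *released*. It is answered correctly and stops being hidden.

These rules also apply to a hidden index that receives no request. Only Byzantine workers give wrong answers. All auxiliary coins of the attack can be drawn before the step.

The *record* of an execution contains the set of active indices and all answers. It also contains, for each round, the exposed and the released indices, with their signs. Once the server's coins are fixed, its output is a function of the record, and there are finitely many possible records.

Let $I_0=pMn/u_1$. The Fisher information of a family of laws $P_\theta$ is $I(\theta)=\mathbb E_\theta[(\partial_\theta\ln P_\theta)^2]$.

**Lemma 7.** *Fix a $k$-round scheme and the server's coins. For large $\ell$ and $|\theta|\le\omega_0$, the set of possible records does not depend on $\theta$, their probabilities are polynomials in $\theta$, and*

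$$I(\theta)\le I^*:=(1+5/\ell)\,I_0.$$

**Proof.** We show by induction that, given the record before round $t$, the signs of the hidden indices are independent with mean $\theta_{t-1}$. We also show that the unused flags keep their original law, independently of these signs. For $t=1$, where the record is the active set, this is clear, and the marks also have their original law.

The record before round $t$ determines the requests of round $t$, and hence the set $J_t$ of indices exposed in that round. The other hidden indices use disjoint sets of random variables. For $t=1$ their lists share no worker, by Rule 1. For $t\ge2$ every request has its own unused flag. The outcomes of the hidden indices are therefore independent. We compute their laws.

- An exposed index has sign $x$ with probability $(1+x\theta_{t-1})/2$.
- A non-exposed index has sign $x$ and stays hidden with probability
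$$\frac{1+x\theta_{t-1}}2\cdot3q_t\cdot\frac{1+x\theta_t}{3(1+x\theta_{t-1})}=q_t\,\frac{1+x\theta_t}2.$$
So it stays hidden with probability $q_t$, and its sign then has mean $\theta_t$. The answers it produces have a law that depends on neither $x$ nor $\theta$. This is clear for $t\ge2$. For $t=1$, the workers answering $+\lambda$ form the marked half or the unmarked half of the list, and either is a uniformly random half.
- Since $q_t\theta_t=\theta_{t-1}$, a non-exposed index has sign $x$ and is released with probability
$$\frac{1+x\theta_{t-1}}2-q_t\,\frac{1+x\theta_t}2=\frac{1-q_t}2.$$

All remaining answers are determined by the earlier record, and later flags have not been consulted. This completes the induction.

It also shows that the probability of a record is a factor independent of $\theta$, multiplied by the positive polynomial $\prod_t\prod_{j\in J_t}(1+x_j\theta/Q_{t-1})$. Its logarithmic derivative is

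$$\sum_{t=1}^k\sum_{j\in J_t}\frac{x_j}{Q_{t-1}(1+x_j\theta_{t-1})}.$$

Given the record before round $t$, the terms of round $t$ are independent and centered. Each has variance $Q_{t-1}^{-2}/(1-\theta_{t-1}^2)$. By Lemma 6,

$$I(\theta)\le(1+2/\ell)\sum_{t=1}^k\frac{\mathbb E|J_t|}{Q_{t-1}^2}.\tag{7}$$

The requests of round 1 do not depend on the active set. At most $Mn/u_1$ indices are sent to more than $u_1$ workers, and each is active with probability $p$. At most $Mn$ other indices are requested, and each shares a worker with at most $Mu_1$ indices. Thus, for large $\ell$,

$$\mathbb E|J_1|\le\frac{pMn}{u_1}+Mn\cdot Mu_1\cdot p^2=(1+pMu_1^2)I_0\le(1+1/\ell)I_0.$$

For $t\ge2$, we have $|J_t|\le Mn/(u_t+1)\le Mn\ell/\ell_t$. By Lemma 6 and (1),

$$\sum_{t=2}^k\frac{|J_t|}{Q_{t-1}^2}\le Mn\ell\sum_{t=2}^k\ell_{t-1}^{-9}\le2Mn\ell^{-8}\le I_0/\ell,$$

because $I_0\ge\kappa Mn\ell^{-5}$. Substituting in (7) gives $I(\theta)\le(1+2/\ell)^2I_0\le I^*$. ◀

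### 5.3 Results

We use the van Trees inequality [6] in the following form. Let $(P_\theta)_{|\theta|\le\omega}$ be laws on a finite set, with positive probabilities that are smooth in $\theta$, and with Fisher information at most $I^*$. If $\theta$ is drawn with density $\omega^{-1}\cos^2(\pi\theta/(2\omega))$ on $[-\omega,\omega]$, then every estimator $\widehat\theta$ satisfies

$$\mathbb E(\widehat\theta-\theta)^2\ge\frac1{I^*+\pi^2/\omega^2}.\tag{8}$$

**Theorem 8.** *For every $f\in(0,\frac12)$ and $M\ge1$ there is a constant $L'$ with the following property. Let $k\ge1$, $\ell=\ln^{(k)}n\ge L'$ and $m\ge Mn\ell$. For every $k$-round scheme, there are a dataset of size $m$ with $\Gamma\le1$, a set of at most $fn$ Byzantine workers, and a strategy for them, such that*

$$\mathbb E\|A_n-G\|^2\ge\frac{\ell-13\ln\ell}{\kappa Mn}.$$

*There is also such a choice for which $\mathbb E\|A_n-G\|\ge\frac1{13}\sqrt{\ell/(\kappa Mn)}$.*

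**Proof.** When $\Gamma\le1$ we have $|G|\le1$, so we may assume that $A_n\in[-1,1]$. Draw $\theta$ as in (8), for some $\omega\le\omega_0$, and then draw the dataset and the attack. Apply (8) to $A_n/(\lambda p)$ for each value of the server's coins, and average. By Lemma 7,

$$\mathbb E(A_n-\mu)^2\ge\frac{(1-1/\ell)\,p}{I^*+\pi^2/\omega^2}.\tag{9}$$

Let $\mathcal E$ be the event that $\Gamma\le1$ and at most $fn$ workers are Byzantine. The workers are Byzantine independently, each with probability at most $f_1+M\eta=f-f/\ell$. Also, $\Gamma>1$ requires the fraction of active indices to exceed $p+p/\ell$. By Hoeffding's inequality and $\ell\le\ln n$, for large $\ell$,

$$\Pr(\text{not }\mathcal E)\le e^{-2nf^2/\ell^2}+e^{-2m/\ell^{10}}\le n^{-2}.$$

We will also use $|A_n-\mu|\le2$ and $\mathbb E(G-\mu)^2\le1/m\le1/(Mn\ell)$.

*Squared error.* Take $\omega=\omega_0$. For large $\ell$, we have $\pi^2/\omega_0^2=\pi^2n\ell^{-8}\le I_0/\ell$. So the right side of (9) is at least $(1-7/\ell)u_1/(Mn)$. By Minkowski's inequality,

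$$\sqrt{Mn\,\mathbb E[(A_n-G)^2\mathbf 1_{\mathcal E}]}\ge\sqrt{(1-7/\ell)u_1-4M/n}-\ell^{-1/2}.$$

The square of the right side is $u_1-O(1)$, with a constant depending only on $f$ and $M$. For large $\ell$, it is at least $(\ell-13\ln\ell)/\kappa$.

*Absolute error.* Take $\omega=\pi/\sqrt{I^*}$, which is at most $\omega_0$. Let $A'$ be the projection of $A_n$ on $[-\lambda p\omega,\lambda p\omega]$, an interval that contains $\mu$. Inequality (9) also applies to $A'$, so

$$\mathbb E|A_n-\mu|\ge\mathbb E|A'-\mu|\ge\frac{\mathbb E(A'-\mu)^2}{2\lambda p\omega}\ge\frac{\lambda p}{4\pi\sqrt{I^*}}\ge\frac1{4\pi}\sqrt{\frac{(1-7/\ell)u_1}{Mn}}.$$

Restricting to $\mathcal E$ and replacing $\mu$ by $G$ loses at most $2n^{-2}+(Mn\ell)^{-1/2}$. Since $4\pi<13$, for large $\ell$ we get

$$\mathbb E[|A_n-G|\mathbf 1_{\mathcal E}]\ge\tfrac1{13}\sqrt{\ell/(\kappa Mn)}.$$

*Fixing the instance.* The parameter $\theta$, the dataset, the marks, the flags and the coins of the attack are independent of the server's coins, and they determine $\mathcal E$. In each of the two cases, some realization in $\mathcal E$ therefore attains the bound, with the expectation taken over the server's coins alone. It provides the required dataset, Byzantine set and strategy. ◀

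Let $\mathcal R_k(n,m)$ be the optimal worst-case mean squared error of $k$-round schemes, over all datasets of size $m$ with $\Gamma\le1$ (in any given dimension) and all allowed Byzantine behaviors.

**Corollary 9.** *Fix $f\in(0,\frac12)$ and $M$. Uniformly over all $k\ge1$ for which $\ell=\ln^{(k)}n$ is large, and all $m\ge Mn\ell$,*

$$\mathcal R_k(n,m)=\frac{\ell+O(\ln\ell)}{Mn\,\ln\frac1{4f(1-f)}}.$$

**Proof.** The lower bound is Theorem 8. For the upper bound, square the inequality of Theorem 5 and use $\sigma\le\Gamma\le1$. Its second term adds only $O(1/(n\sqrt\ell))$. ◀

**Corollary 10.** *Fix $f\in(0,\frac12)$ and $M$, and consider datasets with $\Gamma\le1$ and $m\ge Mn\ln n$. For large $n$, Sextant achieves $\mathbb E\|A_n-G\|^2=O(1/n)$ with at most $\ln^*n$ rounds. Conversely, for every constant $B$, a scheme that guarantees $\mathbb E\|A_n-G\|\le B/\sqrt n$ on these datasets needs at least $\ln^*n-O(1)$ rounds.*

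**Proof.** We may assume that $L>1$ in Theorem 5. Take the largest $k$ with $\ln^{(k)}n\ge L$. Then $k\le\ln^*n$ and $\ell<e^L$, which gives the first claim.

For the second, let $L''=\max(L',169B^2\kappa M+1)$. Theorem 8 excludes every $k$ with $\ln^{(k)}n\ge L''$. Hence $k\ge\ln^*n-\ln^*L''$. ◀

## 6 Conclusion

We determined how fast the aggregation error can tend to 0 at a fixed load per worker, on large datasets with a bounded second moment. With a fixed number $k$ of rounds, a Byzantine fraction $f$ multiplies the failure-free mean squared error by $(1+o(1))\ln^{(k)}n/\ln\frac1{4f(1-f)}$ in the worst case. Sextant attains this factor, and no scheme avoids it.

Two questions remain. The first is the optimal constant in front of $1/n$ when the number of rounds is unrestricted. The second is how the tradeoff changes when the load $M$ grows with $n$.

## A Appendix

**Proof of Lemma 3.** For large $\ell$, we have

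$$\ell_t+a\ln\ell_t\le\kappa r_t\le\ell_t+a\ln\ell_t+\kappa\le2\ell_t.$$

The left inequality gives $\rho^{r_t}\le\ell_t^{-a}/\ell_{t+1}$. The right one gives $2z^{r_t}\le e^{\ell_t}e^{2\ell_t(\ln z)/\kappa}=\ell_{t+1}^\gamma$. This proves Item 1.

Since $n\ge e^\ell\ge\ell r_1$, we have $N_1\ge(1-3/\ell)n/r_1$. Hence $\kappa n/N_1\le\ell+a\ln\ell+O(1)$, which gives the first part of Item 2. For $t<k$, we have $r_{t+1}\ell_t\le(\ln n)^3\le n$, so rounding loses at most a factor 2, and

$$n/N_{t+1}\le2r_{t+1}\ell_t\le4\ell_{t+1}\ell_t/\kappa\le\ell_{t+1}\ell_t^2.$$

This proves Item 2. It also shows that $n/N_t\le\ell_t^2$ for every $t\le k$.

Let $w_t=\max_iW_{t,i}$, so that $N_1w_1=1$. By Item 1 of Lemma 1, we have $T_t\le2z^{r_t/2}N_tw_t$ and $N_{t+1}w_{t+1}\le z^{r_t/2}T_t$. Thus $N_{t+1}w_{t+1}\le e^{\gamma\ell_t}N_tw_t$. By (1), for $t\ge2$,

$$N_tw_t\le\exp\Big(\gamma\sum_{s<t}\ell_s\Big)\le e^{2\gamma\ell_{t-1}}=\ell_t^{2\gamma}.$$

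The bound $\ell_t^{2\gamma}$ also holds for $t=1$. Together with $n/N_t\le\ell_t^2$, it gives Item 3. ◀

**Proof of Lemma 6.** We have $\binom{u_1}{u_1/2}\ge2^{u_1}/(u_1+1)$ and $4f_1(1-f_1)\ge(1-2/\ell)\rho$. For $\ell\ge4$, we also have $(1-2/\ell)^{-u_1}\le e^{4u_1/\ell}\le e^{4/\kappa}$. Since $\rho^{-u_1}\le e^\ell\ell^{-12}$, for large $\ell$,

$$Q_1^{-2}\le9(u_1+1)^2e^{4/\kappa}\,e^{\ell}\ell^{-12}\le\ell_2/\ell^9.$$

For $t\ge2$ and large $\ell$,

$$q_t^{-2}\le9\exp\Big(\frac{2\ln(M\ell/f)}{\ell}\,\ell_t\Big)\le e^{\ell_t/2}.$$

By induction $Q_{t-1}^{-2}\le\ell_t$, so $Q_t^{-2}\le\ell_te^{\ell_t/2}\le\ell_{t+1}/\ell_t^9$.

Finally, $Q_t$ decreases with $t$. Hence, for $0\le t\le k$,

$$\theta_t^2\le\omega_0^2\,Q_k^{-2}\le\frac{\ell^8}n\cdot\frac n{\ell_k^9}\le\frac1\ell.$$

This is at most $1/4$ for large $\ell$. ◀
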